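# Replication Brings BSP Schedules of Bounded Out-Degree DAGs Within a Subpolynomial Factor of the Non-Replicating Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A schedule in the Bulk Synchronous Parallel (BSP) model pays for computation, communication volume and synchronization. Recent experiments show that *replicating* operations on several processors can lower this cost considerably, while the accompanying theory suggested that replication has little effect on the complexity of scheduling. We show that the effect is large when the machine parameters $P$, $g$ and $L$ are part of the input.

Our main result is a randomized polynomial-time algorithm for weighted DAGs with $n$ nodes and out-degree at most $\Delta$. It finds a schedule with replication that costs at most $\Delta\cdot 2^{O(\sqrt{\log n\log\log n})}$ times the optimum without replication. For bounded $\Delta$, this factor is $n^{o(1)}$.

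We complement this with three lower bounds, each with factor $2^{\log^{1-\delta}n}$ for any $\delta>0$. An algorithm that does not replicate cannot achieve this factor unless $\mathsf P=\mathsf{NP}$, even on unweighted DAGs with in- and out-degree at most $2$. Under the Almost-Exponential Time Hypothesis, a replicating algorithm cannot achieve it against the replicating optimum on such DAGs, nor against the non-replicating optimum when the out-degree is unbounded.

## 1 Introduction

To run a static computation in parallel, we must decide where and when each operation is executed. The computation is usually described by a directed acyclic graph (DAG), and the BSP model [3] gives a realistic price for these decisions. Its parameters are the number of processors $P$, the cost $g$ of moving a unit of data, and the cost $L$ of a synchronization.

Little is known about finding good BSP schedules for a given DAG. Using a single processor is a $P$-approximation, and the problem is APX-hard [2]. Polylogarithmic approximations exist in models that charge for latency but ignore data volume. We are not aware of any subpolynomial guarantee for arbitrary $P$, $g$ and $L$, even for DAGs of degree $2$.

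Papp, Böhnlein and Yzelman [1] recently studied *replication*, where a node may be computed on several processors. They ask how it affects the computational complexity of partitioning and scheduling. They find that partitioning becomes much harder, whereas their complexity results for scheduling are the same with and without replication. Their experiments measure replicating schedules against non-replicating ones, and they name further replicating heuristics as a main direction for future work.

We study the worst case of this comparison: the algorithm may replicate, and the benchmark is the best schedule that does not. For DAGs of bounded out-degree, with $P$, $g$ and $L$ in the input, we obtain the following picture.

| Algorithm | Benchmark | Factor in polynomial time |
|---|---|---|
| does not replicate | does not replicate | $2^{\log^{1-\delta}n}$ is impossible unless $\mathsf P=\mathsf{NP}$ |
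| may replicate | may replicate | $2^{\log^{1-\delta}n}$ is impossible under Almost-ETH |
| may replicate | does not replicate | $2^{O(\sqrt{\log n\log\log n})}$ is achievable (randomized) |

Thus replication has a second use besides lowering the optimum. There are DAGs with a good non-replicating schedule, on which an efficient algorithm can come close to that schedule's cost only by replicating.

Intuitively, a non-replicating schedule must commit to one boundary between two processors, and this boundary has to be cheap during every period of time. With replication, the regions of the processors can overlap. Inside the overlap, each time window can use its own cheap boundary.

Our results concern large machines. For constant $P$, which is the focus of [1], the trivial factor $P$ is better than our bound.

## 2 Related Work

The complexity of BSP scheduling for general DAGs was first analyzed in [2], which proves NP-hardness on restricted classes and rules out a factor $1+\delta$ for some $\delta>0$. The work of [1] carries the results on restricted classes over to replication. It also gives a conditional lower bound for the *surplus cost*, which is the cost minus $n/P$. Our lower bounds are for the full cost.

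Much more is known for communication delays, where any amount of data can be sent in a fixed time. With replication, there is a $2$-approximation for unboundedly many processors [4], and there are logarithmic or polylogarithmic guarantees for a given number of processors [5, 6]. Polylogarithmic guarantees are also known without replication [6, 7], and for some non-uniform delays [8]. With a uniform delay, replication changes the optimum by at most a polylogarithmic factor [6], so a separation like ours cannot occur there. Min-max graph partitioning [9] accounts for the volume at each processor, but has no precedence constraints. Conversely, when the assignment to processors is fixed, ordering the nodes is already NP-hard to approximate within any constant [10].

Our algorithm builds on several earlier ideas. A metric that relaxes "being on different processors" is used in [7]. Our rounding of time adapts Feige's volume-respecting embeddings for the bandwidth problem [11], using random bump functions as in Rao [12] and the sparse covers of [13]. Overlapping regions are familiar from stencil codes, and nested overlaps at several time scales were used to emulate meshes and arrays on other networks [14, 15]. Our hierarchy of centers resembles those used for distance oracles [16]. The new ingredients are a relaxation that bounds the communication of each processor in each time window, and a recursion that turns these bounds into a schedule for an arbitrary DAG.

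Our lower bounds start from the label cut problem [17, 18] and from Manurangsi's construction for densest $k$-subgraph [19]. To turn the latter into a covering problem, we use zero knowledge in the manner of Feige and Kilian [21]. We obtain it from a multiparty protocol [22], as in [23].

## 3 Background & problem definitions

### 3.1 Preliminaries

The input is a DAG $G=(V,E)$ with $n=|V|$ and all out-degrees at most $\Delta\ge1$. Each node has a work weight $\omega(v)>0$ and a communication weight $\mu(v)>0$. The DAG is *unweighted* if all weights are $1$. The parameters $P\ge1$ and $g,L\ge0$ also belong to the input.

Paths in a DAG are directed and may have length zero. Logarithms have base $2$. Metrics may place distinct points at distance $0$. We write $B_x(v,r)$ for the closed ball of radius $r$ in a metric $x$, and $x(v,C)$ for the distance to a set, with $x(v,\emptyset)=\infty$. Weights of sets are sums.

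### 3.2 DAG scheduling

We use the model of [1]. A schedule is a sequence of supersteps. In each superstep, the processors first compute nodes and then exchange values. A node is *present* on a processor once that processor has computed or received it. A processor can compute a node whose parents are all present on it, and it can send any node that is present on it. Every node must be computed somewhere.

A superstep costs $L$, plus the largest work of a processor, plus $g$ times the largest volume sent or received by a processor. Work is measured by $\omega$, and volume by $\mu$, counted once per recipient. The cost of a schedule is the sum over its supersteps.

**Without replication.** Each node $v$ is computed exactly once, on a processor $\pi(v)$. An edge $(u,v)$ is *cut* if $\pi(u)\ne\pi(v)$. We denote the optimal cost by $\mathrm{OPT}_0$.

**With replication.** A node may be computed on several processors. We denote the optimal cost by $\mathrm{OPT}_{\rm rep}$.

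## 4 Theoretical results

### 4.1 Scheduling with replication

**Theorem 4.1.** *There is a randomized polynomial-time algorithm that, given a weighted DAG of out-degree at most $\Delta$ and any $P,g,L$, returns with high probability a schedule with replication of cost at most*
$$\Delta\cdot2^{O(\sqrt{\log n\log\log n})}\cdot\mathrm{OPT}_0 .$$
*Each node is computed on at most $2^{O(\sqrt{\log n\log\log n})}$ processors.*

*Proof sketch.* A linear program provides two metrics on the nodes, one for space and one for time. We round the time metric to a timetable in which every small ball in space has little work and a cheap boundary in every time window. We then cover the DAG by overlapping balls, each acting as a virtual processor. These process the timetable recursively. In shorter windows, a processor is responsible for a smaller part of its ball, and it later catches up on the rest by recomputation. Finally, we map the virtual processors to real ones at random. Section 5 describes the algorithm, and Appendices A.1–A.4 give the proof. ∎

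### 4.2 Scheduling without replication

**Theorem 4.2.** *Let $\delta\in(0,1)$, and let $P,g,L$ be part of the input. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always finds a schedule without replication of cost at most $2^{\log^{1-\delta}n}\cdot\mathrm{OPT}_0$. This holds even for unweighted DAGs with in- and out-degrees at most $2$.*

*Proof sketch.* We reduce from label cut. Each vertex becomes a wide grid, most of whose columns cannot afford to change processor. Each label becomes a period of time. Separating two grids joined by an edge with that label forces many synchronizations in this period, but further edges with the same label share them. See Appendix A.5. ∎

### 4.3 The benchmark and the out-degree

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that for no $\gamma>0$ can 3SAT with $m$ clauses be decided in time $O(2^{m^{1-\gamma}})$ [19, Hypothesis 3 and Lemma 4]. Under this hypothesis, neither restriction of Theorem 4.1 can be dropped.

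**Theorem 4.3.** *Let $\delta\in(0,1)$, let $P,g,L$ be part of the input, and assume Almost-ETH. No polynomial-time algorithm always finds a schedule with replication of cost*

*(a) at most $2^{\log^{1-\delta}n}\cdot\mathrm{OPT}_{\rm rep}$ on unweighted DAGs with in- and out-degrees at most $2$, or*

*(b) at most $2^{\log^{1-\delta}n}\cdot\mathrm{OPT}_0$ on unweighted DAGs of unbounded out-degree.*

*Proof sketch.* We show that it is hard to tell whether the edges of a graph can be covered by $P$ small vertex sets, or whether every set inducing a $1/P$ fraction of the edges is much larger. Vertices then become expensive computations, and edges become sinks that need two of them. See Appendix A.6. ∎

Both reductions are deterministic, so the randomized versions of the assumptions also exclude randomized algorithms.

## 5 The replicating algorithm

### 5.1 Setup

We assume that $n$ is larger than a constant, since a single processor gives an $n$-approximation. We write $a\lesssim b$ for $a\le2^{O(\sqrt{\log n\log\log n})}\cdot b$, and set
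$$k=\Big\lceil\sqrt{\log n/\log\log n}\Big\rceil,\qquad M=n^{1/k},\qquad r_j=\tfrac14\cdot32^{\,j-k},\qquad\varepsilon=\frac{r_1}{8\lceil\log n\rceil}.$$
Then $M$, $1/\varepsilon$ and $(\log n)^{O(k)}$ are all $\lesssim1$.

We replace $P$ by $\min(P,n)$. This is harmless, because we only use that at most this many processors compute something in an optimal schedule.

The value $\mathrm{OPT}_0$ lies between $L+\max_v\omega(v)$ and $n$ times this number. By trying $O(\log n)$ values, we can therefore assume that we know $T$ with $2\,\mathrm{OPT}_0\le T\le4\,\mathrm{OPT}_0$. Let $L'=\max(L,T/(2n))$, and scale $\omega,g,L,T$ by a common factor so that $L'=2/\varepsilon$. Then $2/\varepsilon\le T\le4n/\varepsilon$. Each edge $e=(u,v)$ gets the weight $w(e)=g\cdot\mu(u)$.

Let $H=2^h$ be the smallest power of two with $H\ge4T$. We have $H\le n^2$, and hence
$$(2h+2)\,\varepsilon<r_1. \tag{1}$$

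### 5.2 A timetable

The elements of $[H]=\{1,\dots,H\}$ are called *slots*. The *windows* are the intervals obtained by repeatedly halving $[H]$. A window of *depth* $i$ has $2^{h-i}$ slots. Given a map $t:V\to[H]$, let $V_I=t^{-1}(I)$, and let $G_I=(V_I,E_I)$ be the induced subgraph.

Fix a metric $x$ on $V$ and a node $c$. A set $X$ of edges of a subgraph is a *$c$-guard* of that subgraph if every path in it that avoids $X$, say from $u$ to $v$, satisfies $|x(c,u)-x(c,v)|\le\varepsilon$.

**Lemma 5.1.** *In randomized polynomial time, we can find a metric $x$, a map $t:V\to[H]$, and a $c$-guard $X(c,I)$ of $G_I$ for every node $c$ and window $I$, such that with high probability:*

- *(T1) $t(u)\le t(v)$ for all $(u,v)\in E$, and $X(c,I)=\emptyset$ whenever $|I|=1$;*
- *(T2) there are numbers $W_s$ with $\sum_sW_s\lesssim T$ such that $\omega(V_{\{s\}}\cap B_x(c,\frac12))\le W_s$ for all nodes $c$ and slots $s$;*
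- *(T3) $w(X(c,I))\lesssim\Delta|I|$ for all $c$ and $I$;*
- *(T4) $\sum_{(u,v)\in E}w(u,v)\,x(u,v)\le\Delta PT$.*

The guards of different windows need not be related in any way.

### 5.3 Centers and regions

**Lemma 5.2.** *In polynomial time, we can find $C_1,\dots,C_k\subseteq V$ such that every node $v$ has $x(v,C_j)\le r_j$ for some $j$, and $|C_j\cap B_x(v,5r_j)|\le M$ for all $v$ and $j$.*

An element $c\in C_j$ is a *center of level* $\mathrm{lev}(c)=j$. Centers of different levels are treated as distinct. We write $r_c=r_j$, and call $\mathrm{Reg}(c)=B_x(c,2r_c)$ the *region* of $c$. Each region has radius at most $\frac12$, and each node lies in at most $kM$ regions. Let $\bar x_c(v)=\min(x(c,v),2r_c)$.

**Lemma 5.3.** *In polynomial time, we can find sets $Y_j(I)\subseteq E_I$ for all levels $j$ and windows $I$, empty when $|I|=1$, such that:*

- *(Y1) if a path from $u$ to $v$ in $G_I$ avoids $Y_j(I)$, then $|\bar x_c(u)-\bar x_c(v)|\le\varepsilon$ for all $c\in C_j$;*
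- *(Y2) for every center $c'$ of level at most $j$, the edges of $Y_j(I)$ with an endpoint in $\mathrm{Reg}(c')$ have total weight $\lesssim\Delta|I|$;*
- *(Y3) $\sum_I\sum_jw(Y_j(I))\lesssim\Delta PT$.*

### 5.4 The recursive schedule

We first build a schedule with one virtual processor per center. Let $\mathrm{Compute}(J)$ be the following superstep: each center $c$ goes through $\mathrm{Reg}(c)\cap V_J$ in topological order, and computes every node that is not yet present on $c$ but whose parents are.

The procedure below evaluates a set $U\subseteq V_I$ on the centers of level at most $\ell$. The window $I$ has depth $i$, first half $I'$ and second half $I''$.

**Procedure $\mathrm{Eval}(\ell,I,U)$**

1. If $|I|=1$, execute $\mathrm{Compute}(I)$ and return.
2. Let $U_\ell=U\cap V_{I'}$. For $j=\ell,\ell-1,\dots,1$:
   - (a) Call $\mathrm{Eval}(j,I',U_j)$.
   - (b) Execute one communication superstep. For each edge $(u,v)\in Y_j(I)$ with $u\in U_j$, choose a center of level at most $j$ that holds $u$ and has $u$ in its region. It sends $u$ to all other centers of level at most $j$ whose region contains $v$.
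   - (c) Let $U_{j-1}$ consist of the nodes of $U_j$ that have a path in $G_I$, avoiding $Y_j(I)$, to some node $v$ with $x(v,C_j)>r_j+(i+1)\varepsilon$.
3. Execute $\mathrm{Compute}(I')$.
4. Call $\mathrm{Eval}(\ell,I'',U\cap V_{I''})$.

In Step 3, each center recomputes the part of the first half that it needs for the second half. The loop in Step 2 protects the senders. A center of high level may border on very many centers of low level, and cannot afford to supply them all. Instead, the lower levels evaluate their part of the first half again among themselves.

**Lemma 5.4.** *In $\mathrm{Eval}(k,[H],V)$, the sender required in Step 2(b) always exists, and every node is computed.*

### 5.5 Mapping to processors

We assign each center independently to a uniformly random processor. The processor performs the computations and communications of its centers, and messages within a processor are dropped. This gives the schedule of Theorem 4.1.

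## 6 Conclusion

On DAGs of bounded out-degree, replication lets an efficient algorithm come within $2^{O(\sqrt{\log n\log\log n})}$ of the non-replicating BSP optimum, for all machine parameters. Under the stated assumptions, this is impossible for a non-replicating algorithm, and also impossible against the replicating optimum.

We do not know whether the factor in Theorem 4.1 can be made polylogarithmic, or of the form $P^{o(1)}\cdot\mathrm{polylog}\,n$. It would also be interesting to test whether choosing a separate boundary for each time window improves the heuristics of [1].

## References

1. P. A. Papp, T. Böhnlein, A. N. Yzelman. Replication in graph partitioning and scheduling problems. arXiv:2605.00209, 2026.
2. P. A. Papp, G. Anegg, A. N. Yzelman. DAG scheduling in the BSP model. arXiv:2303.05989.
3. L. G. Valiant. A bridging model for parallel computation. *Commun. ACM*, 1990.
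4. C. H. Papadimitriou, M. Yannakakis. Towards an architecture-independent analysis of parallel algorithms. *SIAM J. Comput.*, 1990.
5. R. Lepère, C. Rapine. An asymptotic $O(\ln\rho/\ln\ln\rho)$-approximation algorithm for the scheduling problem with duplication on large communication delay graphs. STACS 2002.
6. B. Maiti, R. Rajaraman, D. Stalfa, Z. Svitkina, A. Vijayaraghavan. Scheduling precedence-constrained jobs on related machines with communication delay. FOCS 2020.
7. S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, Y. Zhang. Scheduling with communication delays via LP hierarchies and clustering. FOCS 2020.
8. R. Rajaraman, D. Stalfa, S. Yang. Scheduling under non-uniform job and machine delays. arXiv:2207.13121.
9. N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph partitioning and small set expansion. FOCS 2011.
10. V. Guruswami, X. Ren, S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.
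11. U. Feige. Approximating the bandwidth via volume respecting embeddings. *J. Comput. Syst. Sci.*, 2000.
12. S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. SoCG 1999.
13. B. Awerbuch, D. Peleg. Sparse partitions. FOCS 1990.
14. R. Koch, F. T. Leighton, B. Maggs, S. Rao, A. Rosenberg, E. Schwabe. Work-preserving emulations of fixed-connection networks. *J. ACM*, 1997.
15. M. Andrews, F. T. Leighton, P. T. Metaxas, L. Zhang. Automatic methods for hiding latency in parallel and distributed computation. *SIAM J. Comput.*, 1999.
16. M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
17. P. Zhang, J.-Y. Cai, L. Tang, W. Zhao. Approximation and hardness results for label cut and related problems. TAMC 2009.
18. I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.*, 2004.
19. P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.
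20. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
21. U. Feige, J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 1998.
22. M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.
23. Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Zero-knowledge from secure multiparty computation. STOC 2007.

## A Proofs

### A.1 Proof of Lemma 5.1

#### The linear program

The variables are times $\tau(v)\in[\omega(v)/2,T]$, a metric $x\le1$, and a metric $d\le T$ with $d(u,v)\ge|\tau(u)-\tau(v)|$ for all pairs. We impose (T4), and for every edge $(u,v)$,
$$d(u,v)=\tau(v)-\tau(u)\ \ge\ \max\Big\{L'\cdot x(u,v),\ \frac{\omega(u)+\omega(v)}2\Big\}. \tag{2}$$

Let $\mathcal R=\{1,2,4,\dots\}$, ending with the first power of two that is at least $4T/\varepsilon$. Every triple $(c,z,R)\in V\times V\times\mathcal R$ has its own variables $y(v)\ge0$ and $b(e)\ge0$, subject to
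$$1-x(c,v)-\frac{d(z,v)}R\ \le\ y(v)\ \le\ 1-x(c,v)\qquad\text{for }v\in V, \tag{3}$$
$$|y(u)-y(v)|\ \le\ \frac{d(u,v)}R+b(u,v)\qquad\text{for }(u,v)\in E, \tag{4}$$
$$\sum_{v:\,\omega(v)\le R}\omega(v)\,y(v)\le3R,\qquad\quad\sum_{e\in E}w(e)\,b(e)\le8\Delta R. \tag{5}$$

**Claim A.1.** *The program is feasible.*

*Proof.* Lay out the phases of an optimal non-replicating schedule on a time axis, each with length equal to its cost. Insert a pause of length $T/(2n)$ after each nonempty computation phase. The total length is at most $T$. In a computation phase, each processor executes its nodes one after another in topological order.

Let $\tau(v)$ be the midpoint of the execution of $v$, and let $d(u,v)=|\tau(u)-\tau(v)|$. Let $x(u,v)$ be $0$ if $\pi(u)=\pi(v)$ and $1$ otherwise. Then (2) holds, because a cut edge spans a pause and a communication phase. For each cut edge $(u,v)$, processor $\pi(v)$ receives $u$, and one received value accounts for at most $\Delta$ edges. This gives (T4).

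Now fix $(c,z,R)$. Let $y(v)=\max(0,1-d(z,v)/R)$ if $\pi(v)=\pi(c)$, and $y(v)=0$ otherwise. Let $b(e)=1$ if $e$ is cut, has an endpoint on $\pi(c)$, and has both endpoints in $B_d(z,2R)$. Let $b(e)=0$ otherwise.

Constraint (3) is immediate, and so is (4) for uncut edges and for edges with $b(e)=1$. For a cut edge with $b(e)=0$, either $y$ vanishes at both ends, or one end is in $B_d(z,R)$ and the other is outside $B_d(z,2R)$. In the latter case $d(u,v)>R$, so (4) holds again.

The nodes that contribute to the first sum in (5) are executed on $\pi(c)$ within an interval of length $3R$. If $b(u,v)=1$, then $\pi(c)$ sends or receives $u$ in a communication phase between $\tau(u)$ and $\tau(v)$. These phases lie in an interval of length $4R$, so $g$ times the volume that $\pi(c)$ sends and receives in them is at most $8R$. Each value accounts for at most $\Delta$ edges, which proves the second part of (5). ∎

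We fix a feasible solution for the rest of the proof.

#### A random perturbation of time

We use the following result of [13]. There is $A=O(\log n)$ such that, for every $n$-point metric and every $r>0$, one can compute an *$r$-cover* in polynomial time. This is a family of sets, called *tiles*, such that every ball of radius $r$ is contained in a tile, every tile has diameter at most $Ar$, and every point lies in at most $A$ tiles. All covers below refer to $d$.

**Claim A.2.** *We can sample in polynomial time a function $f:V\to[0,T]$ that is $1$-Lipschitz for $d$ and has the following property. Fix an interval $J$ of length $\rho\ge1$, and masses $\nu:V\to\mathbb R_{\ge0}$ with $\nu(B_d(z,r))\le Dr$ for all $z$ and all $r\ge\rho$. Then with probability at least $1-n^{-5}$,*
$$\nu\big(\{v:2\tau(v)+f(v)\in J\}\big)=O(D\rho\log^5n).$$

*Proof.* For $i=0,\dots,\lfloor\log T\rfloor$, take a $\frac{2^i}{2A}$-cover. For each tile $Q$ of scale $i$, define
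$$\psi_Q(v)=\min\Big(\frac{2^i}{2A},\ d(v,V\setminus Q)\Big),$$
and choose $\xi_Q\in[0,1]$ uniformly and independently. Let $Z=2A(\lfloor\log T\rfloor+1)$ and $f=\frac1Z\sum_Q\xi_Q\psi_Q$, summing over all scales. Each $\psi_Q$ is $1$-Lipschitz and vanishes outside $Q$. Hence $f$ is $1$-Lipschitz, and $0\le f\le T$.

Let $p=\lceil5\log n\rceil$, and consider nodes $v_1,\dots,v_p$. Put $\delta_1=T$ and $\delta_j=d(v_j,\{v_1,\dots,v_{j-1}\})$ for $j>1$. For each $j$ with $\delta_j\ge\rho$, let $i=\lfloor\log\delta_j\rfloor$, and choose a tile $Q_j$ of scale $i$ that contains $B_d(v_j,\frac{2^i}{2A})$. Then $\psi_{Q_j}(v_j)\ge\delta_j/(4A)$. The diameter of $Q_j$ is less than $\delta_j$, so $Q_j$ contains none of $v_1,\dots,v_{j-1}$. In particular, the chosen tiles are distinct.

Fix all other variables, and reveal the $\xi_{Q_j}$ in increasing order of $j$. The value $f(v_j)$ does not depend on the later ones, and it is affine in $\xi_{Q_j}$ with slope at least $\delta_j/(4AZ)$. Therefore
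$$\Pr\big[\,2\tau(v_j)+f(v_j)\in J\text{ for all }j\,\big]\ \le\ \prod_{j=1}^p\frac{4AZ\rho}{\max(\rho,\delta_j)}.$$

For any node $z$, grouping distances by powers of two gives
$$\sum_v\nu(v)\,\frac{\rho}{\max(\rho,d(z,v))}=O(D\rho\log n).$$
So for fixed $v_1,\dots,v_{j-1}$, the sum of $\nu(v_j)\rho/\max(\rho,\delta_j)$ over $v_j$ is $O(pD\rho\log n)$. This also holds for $j=1$, since $\nu(V)\le D\max(\rho,T)$.

Summing over $v_p,\dots,v_1$ in turn shows that the $p$-th moment of the mass in $J$ is at most $\big(O(AZp\log n)\,D\rho\big)^p$. Since $AZp\log n=O(\log^5n)$, Markov's inequality proves the claim. ∎

#### Slots and work

Let $F=2\tau+f$. This function is $3$-Lipschitz for $d$. Among the integers from $\lceil F(v)-\omega(v)/4\rceil$ to $\lceil F(v)+\omega(v)/4\rceil$, let $t(v)$ be the one divisible by the largest power of two. All these integers lie in $[H]$.

Consider a path from $u$ to $v\ne u$. By (2), its $d$-length is $\tau(v)-\tau(u)\ge(\omega(u)+\omega(v))/2$. Since $f$ is $1$-Lipschitz, we have $F(v)-F(u)\ge\tau(v)-\tau(u)$. It follows that
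$$t(v)-t(u)>\tfrac12\big(\tau(v)-\tau(u)\big)-1.$$
Hence $t(u)\le t(v)$, and
$$\text{every path in }G_I\text{ has }d\text{-length less than }2|I|. \tag{6}$$
If $|I|=1$, then by (2) such a path has $x$-length less than $2/L'=\varepsilon$. So the empty set is a $c$-guard, which proves (T1).

For (T2), fix $c$ and $s$. Let $2^a$ be the largest power of two dividing $s$, and let $\rho=4\cdot2^a$. If $t(v)=s$, then neither $s-2^a$ nor $s+2^a$ was a candidate for $t(v)$. Therefore $\omega(v)<\rho$ and $|F(v)-s|<2^a$.

Let $\nu(v)=\omega(v)$ if $\omega(v)\le\rho$ and $x(c,v)\le\frac12$, and let $\nu(v)=0$ otherwise. Given $z$ and $r\ge\rho$, take the smallest $R\in\mathcal R$ with $R\ge4\min(r,T)$, and use the triple $(c,z,R)$. Every node of positive mass in $B_d(z,r)$ has $\omega(v)\le R$, and $y(v)\ge\frac14$ by (3). So (5) gives $\nu(B_d(z,r))\le12R\le96r$.

Claim A.2 now yields the bound in (T2) with $W_s=O(2^a\log^5n)$. The sum of $2^a$ over all slots is at most $(h+1)H\lesssim T$.

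#### Guards

Fix $c$, a window length $\rho\ge2$, and a $2\rho$-cover. We first construct a $c$-guard of the subgraph induced by each tile $Q$. This construction does not depend on $f$.

Call $(z,R)$ *admissible* for $Q$ if $Q\subseteq B_d(z,\varepsilon R/4)$. Every pair with $R=\max\mathcal R$ is admissible. Given an admissible pair, use the variables of $(c,z,R)$ to define two potentials $\phi_\pm=\pm y-\tau/R$. By (2) and (4), each potential increases by at most $b(e)$ along an edge $e$.

Choose $\theta\in[0,1]$ uniformly. Select the edges inside $Q$ along which $\lfloor4\phi_+/\varepsilon+\theta\rfloor$ or $\lfloor4\phi_-/\varepsilon+\theta\rfloor$ increases. Their expected weight is at most
$$\frac8\varepsilon\sum_{e\text{ inside }Q}w(e)\,b(e), \tag{7}$$
and we find a $\theta$ within this bound by enumerating the breakpoints.

The selected edges form a $c$-guard. Indeed, suppose a path inside $Q$ from $u$ to $v$ has $|x(c,u)-x(c,v)|>\varepsilon$. Then (3) gives $|y(u)-y(v)|>3\varepsilon/4$, while $|\tau(u)-\tau(v)|/R\le d(u,v)/R\le\varepsilon/2$. So one of the potentials increases by more than $\varepsilon/4$ from $u$ to $v$, and the path contains a selected edge.

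Let $X(c,Q)$ be the lightest of these guards over all admissible pairs. For each tile $Q$, place mass $w(X(c,Q))$ on some node $z_Q\in Q$, and let $\nu$ be the total mass at each node.

Consider any $z$ and $r\ge2A\rho$. Take the smallest $R\in\mathcal R$ with $\varepsilon R/4\ge\min(2r,T)$, so that $R\le16r/\varepsilon$. The single pair $(z,R)$ is admissible for all tiles with $z_Q\in B_d(z,r)$. Each edge is inside at most $A$ tiles, so (5) and (7) give
$$\nu(B_d(z,r))\ \le\ \frac{8A}\varepsilon\cdot8\Delta R\ =\ O\Big(\frac{A\Delta}{\varepsilon^2}\Big)\cdot r. \tag{8}$$

Now let $I$ be a window of length $\rho$. Call a tile *relevant* if an edge of $E_I$ lies inside it. Let $X(c,I)$ consist of the edges of $E_I$ that belong to $X(c,Q)$ for some relevant $Q$. By (6), every path of positive length in $G_I$ lies inside a tile, and this tile is relevant. Hence $X(c,I)$ is a $c$-guard of $G_I$.

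A relevant tile $Q$ contains an endpoint $u$ of an edge of $E_I$. By (2) and (6), we have $\omega(u)<4\rho$, so $|F(u)-t(u)|\le\rho+1$. Also, $|F(z_Q)-F(u)|\le6A\rho$. Thus $F(z_Q)$ lies in an interval of length $20A\rho$ that depends only on $I$. Claim A.2 and (8) give $w(X(c,I))=O(\Delta\rho\,\varepsilon^{-2}\log^7n)$, which is (T3).

We applied Claim A.2 at most $3nH\le3n^3$ times, so all the bounds hold together with high probability. ∎

### A.2 Proofs of Lemmas 5.2 and 5.3

*Proof of Lemma 5.2.* Call $v$ *$j$-sparse* if $|B_x(v,16r_j)|\le M\cdot|B_x(v,r_j/2)|$. Since $16r_j=r_{j+1}/2$ and $M^k=n$, every node is $j$-sparse for some $j\in[k]$. Let $C_j$ be a maximal set of $j$-sparse nodes with pairwise distances greater than $r_j$. Maximality gives the first property.

The balls $B_x(c,r_j/2)$ for $c\in C_j\cap B_x(v,5r_j)$ are disjoint. If $c_0$ is the center of the smallest one, then they all lie in $B_x(c_0,16r_j)$. As $c_0$ is $j$-sparse, there are at most $M$ of them. ∎

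*Proof of Lemma 5.3.* For each center $c$ and window $I$, we construct two candidate sets. In both, every edge has an endpoint in $\mathrm{Reg}(c)$. Also, the values of $\bar x_c$ at the two ends of any path in $G_I$ that avoids the set differ by at most $\varepsilon$.

The first candidate consists of the edges of $X(c,I)$ with an endpoint in $\mathrm{Reg}(c)$. Suppose that a path avoids it, but $\bar x_c$ differs by more than $\varepsilon$ at its ends. The end $u$ with the smaller value has $x(c,u)<2r_c-\varepsilon$. Walk along the path from $u$, forwards or backwards, to the first node $v$ with $x(c,v)>x(c,u)+\varepsilon$. All nodes before $v$ lie in $\mathrm{Reg}(c)$, so this subpath avoids all of $X(c,I)$. This contradicts the guard property.

The second candidate consists of the edges of $E_I$ along which $\lfloor\bar x_c/\varepsilon+\theta\rfloor$ changes, for the best $\theta\in[0,1]$. By averaging, its weight is at most $\frac1\varepsilon\sum w(u,v)\,x(u,v)$, summed over the edges of $E_I$ with an endpoint in $\mathrm{Reg}(c)$.

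Let $Y(c,I)$ be the lighter candidate, taking the first one in a tie. Let $Y_j(I)=\bigcup_{c\in C_j}Y(c,I)$. This set is empty for $|I|=1$, and (Y1) holds. Each edge belongs to at most $h+1$ sets $E_I$ and touches at most $2kM$ regions, so (T4) gives (Y3).

For (Y2), take an edge of $Y(c,I)$, with $c\in C_j$, that has an endpoint in $\mathrm{Reg}(c')$. Either it belongs to $X(c',I)$, or both its endpoints are within distance $2r_{c'}+\varepsilon$ of $c'$. In the latter case, $x(c,c')\le2r_j+2r_{c'}+\varepsilon\le5r_j$, which holds for at most $M$ centers $c\in C_j$. So all these edges lie in $M+1$ sets, each of weight $\lesssim\Delta|I|$ by (T3). ∎

### A.3 Proof of Lemma 5.4

For a center $c$ of level at most $\ell$ and for $0\le i\le h+1$, define the *territory*
$$\mathrm{Terr}(c,\ell,i)=\big\{v:\ x(c,v)<2r_c-i\varepsilon,\ \text{ and }\ x(v,C_j)>r_j+i\varepsilon\ \text{ for all }\mathrm{lev}(c)<j\le\ell\big\}.$$
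It is contained in $\mathrm{Reg}(c)$, and it shrinks as $i$ grows.

Let $I$ have depth $i$, and consider a path from $u$ to $v$ in $G_I$. From (Y1) and (1) we obtain two facts.

- **(F1)** If the path avoids $Y_j(I)$ and $x(v,C_j)>r_j+(i+1)\varepsilon$, then $x(u,C_j)>r_j+i\varepsilon$.
- **(F2)** If the path avoids $Y_j(I)$ for all $\mathrm{lev}(c)\le j\le\ell$ and $v\in\mathrm{Terr}(c,\ell,i+1)$, then $u\in\mathrm{Terr}(c,\ell,i)$.

We say that a call $\mathrm{Eval}(\ell,I,U)$ is *ready* if the following hold when it starts.

- **(R1)** Every $v\in U$ has $x(v,C_j)\le r_j$ for some $j\le\ell$.
- **(R2)** For every edge $(u,v)$ with $u\notin U$ and $v\in U$, the node $u$ is present on every center $c$ of level at most $\ell$ with $v\in\mathrm{Terr}(c,\ell,i)$.

The call $\mathrm{Eval}(k,[H],V)$ is ready by Lemma 5.2. It therefore suffices to prove the following statement by induction on $|I|$.

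> A ready call can be executed. Afterwards, every $v\in U$ is present on a center of level at most $\ell$ whose region contains $v$.

**A single slot.** Here $i=h$, and all $Y_j(I)$ are empty. Given $v\in U$, choose a center $c$ of highest level, at most $\ell$, with $x(c,v)\le r_c+(h+1)\varepsilon$. Such a center exists by (R1). By this choice and (1), we have $v\in\mathrm{Terr}(c,\ell,h+1)$.

By (F2), all nodes with a path to $v$ inside $U$ lie in $\mathrm{Terr}(c,\ell,h)$. By (R2), their parents outside $U$ are present on $c$. So after $\mathrm{Compute}(I)$, all these nodes are present on $c$, including $v$.

**The calls in Step 2 are ready.** We go through $j=\ell,\dots,1$. Once the call for $j$ is known to be ready, the induction hypothesis provides the senders for Step 2(b).

By (F1) and the definition in Step 2(c), every $v\in U_j$ satisfies
$$x(v,C_{j'})>r_{j'}+i\varepsilon\qquad\text{for all }j<j'\le\ell. \tag{9}$$
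Together with (R1) for $U$, this gives (R1) for $\mathrm{Eval}(j,I',U_j)$.

For (R2), take an edge $(u,v)$ with $u\notin U_j$ and $v\in U_j$. Take a center $c$ of level at most $j$ with $v\in\mathrm{Terr}(c,j,i+1)$. There are two cases.

- Suppose $u\notin U$. By (9), we have $v\in\mathrm{Terr}(c,\ell,i)$. So $u$ is present on $c$ by (R2) for $U$.
- Suppose $u\in U$. Then $u\in U_\ell$, because $t(u)\le t(v)$. Hence $u\in U_{j'}\setminus U_{j'-1}$ for some $j'>j$. Since $v\in U_{j'-1}$, the edge $(u,v)$ belongs to $Y_{j'}(I)$, as otherwise Step 2(c) would have kept $u$ as well. So iteration $j'$ made $u$ present on $c$.

**The call in Step 4 is ready.** Let $U''=U\cap V_{I''}$. Property (R1) is inherited from $U$. For (R2), fix $v\in U''$ and a center $c$ of level $j\le\ell$ with $v\in\mathrm{Terr}(c,\ell,i+1)$.

Let $S$ be the set of nodes of $U$ that have a path to $v$ in $G_I$ avoiding $Y_j(I),\dots,Y_\ell(I)$. Then $v\in S$, and (F2) gives $S\subseteq\mathrm{Terr}(c,\ell,i)$. We claim that
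$$\text{if }(a',a)\in E,\ a\in S\text{ and }a'\notin S\cup U'',\text{ then }a'\text{ is present on }c\text{ before Step 3.} \tag{10}$$

If $a'\notin U$, this is (R2) for $U$. Otherwise $a'\in U_\ell$. Since $a'\notin S$, the edge $(a',a)$ lies in $Y_{j'}(I)$ for some $j\le j'\le\ell$. Take the largest such $j'$.

For every $j''$ with $j'<j''\le\ell$, the path from $a'$ through $a$ to $v$ avoids $Y_{j''}(I)$. Moreover, $x(v,C_{j''})>r_{j''}+(i+1)\varepsilon$, because $v\in\mathrm{Terr}(c,\ell,i+1)$. So $a'$ survives Step 2(c) in all these iterations, and $a'\in U_{j'}$. Since $\mathrm{lev}(c)\le j'$ and $a\in\mathrm{Reg}(c)$, iteration $j'$ makes $a'$ present on $c$. This proves (10).

No node of $S\cap V_{I'}$ has a parent in $U''$. By (10) and induction in topological order, all of $S\cap V_{I'}$ is present on $c$ after Step 3. Any parent of $v$ outside $U''$ either lies in $S\cap V_{I'}$ or is covered by (10). This proves (R2).

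Finally, the induction hypothesis for $\mathrm{Eval}(\ell,I',U_\ell)$ and $\mathrm{Eval}(\ell,I'',U'')$ gives the conclusion for all of $U$. ∎

### A.4 Proof of Theorem 4.1

By Lemma 5.4, the schedule on the centers is valid, and it remains valid when centers are merged. A center computes each node at most once, and only within its region. So each node is computed at most $kM$ times.

Levels never increase along a chain of recursive calls. A call on a given window is therefore determined by how often each level occurs in its chain. Hence each window has at most $(h+1)^k\lesssim1$ calls. Each call creates at most $k+1$ supersteps outside its subcalls. There are fewer than $2H$ windows and $L\le2/\varepsilon$, so the total synchronization cost is $\lesssim T$. The construction also runs in polynomial time.

Define the *load* of a center in a superstep as its work plus $g$ times the volume it sends and receives. For a superstep $\sigma$, let $\alpha_\sigma$ be the largest load of a center, and let $\beta_\sigma$ be the sum of the loads.

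- For $\mathrm{Compute}(J)$, property (T2) gives $\alpha_\sigma\le\sum_{s\in J}W_s$. The sum of $\beta_\sigma$ over all such supersteps is at most $kM\cdot\omega(V)\le kM\cdot PT$.
- In Step 2(b), each edge of $Y_j(I)$ causes at most $kM$ messages. The sender and the receivers have level at most $j$, and each has an endpoint of the edge in its region. So $\alpha_\sigma\lesssim\Delta|I|$ by (Y2), and $\beta_\sigma\le2kM\cdot w(Y_j(I))$.

Each slot lies in $h+1$ windows. Using (T2) and (Y3), we obtain
$$\sum_\sigma\alpha_\sigma\lesssim\Delta T,\qquad\quad\sum_\sigma\beta_\sigma\lesssim\Delta PT.$$

Consider a superstep with $\alpha_\sigma>0$, and let $\Lambda_p$ be the total load of the centers assigned to processor $p$. Since $e^z\le1+2z$ on $[0,1]$, independence gives
$$\mathbb E\big[e^{\Lambda_p/\alpha_\sigma}\big]\le e^{2\beta_\sigma/(P\alpha_\sigma)}.$$
Summing over $p$ and applying Jensen's inequality yields
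$$\mathbb E\Big[\max_p\Lambda_p\Big]\le\alpha_\sigma\ln P+\frac{2\beta_\sigma}P.$$

Each superstep only computes or only communicates, so it costs at most $L+\max_p\Lambda_p$. The expected total cost is thus $\lesssim\Delta T\le4\Delta\cdot\mathrm{OPT}_0$. We repeat the algorithm $O(\log n)$ times for each value of $T$ with a feasible program, and return the cheapest schedule. By Markov's inequality, it meets the bound with high probability. ∎

### A.5 Proof of Theorem 4.2

In the *label cut* problem, we are given an undirected multigraph with two terminals, in which each edge has a label from $[q]$. We seek the fewest labels such that deleting all edges with these labels separates the terminals. For every $\delta'>0$, this is NP-hard to approximate within $2^{\log^{1-\delta'}N}$, where $N$ is the input size [17]. This also follows from the same bound for minimum satisfying assignments of monotone formulas [18], by reading AND as parallel and OR as series composition.

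We may assume that $q\ge2$ and that the terminals are connected. By trying all values, we may also assume that we know the optimum $\kappa\in[q]$.

**Construction.** Set $P=q$. Join $q-1$ copies of the graph in series, keeping the labels. This gives a graph $G_0$ with terminals $z_1,\dots,z_q$.

For each vertex $a$ of $G_0$, create a grid with $m$ columns and $q(q+1)+1$ rows, with edges directed rightwards and downwards. The grid of each terminal has $m$ *extra* rows at the bottom. We fix $m$ below.

The first $q(q+1)$ transitions between consecutive rows are grouped into $q$ rounds. Round $i$ has $q$ *exchange* transitions, followed by one *barrier* transition.

- An exchange transition of round $i$ has *links* $a\to b$ and $b\to a$ for every edge $ab$ of $G_0$ with label $i$.
- A barrier transition has a link $a\to b$ for every ordered pair of distinct vertices.

A link $a\to b$ after row $j$ is realized as a path from the last node of row $j$ of grid $a$ to the first node of row $j+1$ of grid $b$. To keep the degrees at most $2$, the last node has one edge to the root of a binary out-tree, and the first node has one edge from the root of a binary in-tree. Each link is then a single edge between its own two leaves. We count these trees as part of the respective rows.

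Let $K$ be the number of links. Choose $m$ as a polynomially large multiple of $\kappa qK$ such that $m\ge2q^2K$ and at most $m^2$ nodes lie outside the extra rows. Set $g=m^2/K$ and $L=m^2/(\kappa q)$.

**From a label cut to a schedule.** Delete from $G_0$ the edges carrying the $\kappa$ optimal labels. The terminals then lie in distinct components. Assign the grids in the component of $z_p$ to processor $p$, and all remaining grids to processor $1$.

Execute the grids row by row. Start a new superstep after each barrier transition, and after each exchange transition in the $\kappa$ chosen rounds. These transitions contain all cut edges. There are at most $1+q+\kappa q\le3\kappa q$ supersteps, so synchronization costs at most $3m^2$. Communication costs at most $gK=m^2$. The extra rows run in parallel in the last superstep, so work costs at most $2m^2$. Hence $\mathrm{OPT}_0\le6m^2$.

**From a schedule to a label cut.** Given a non-replicating schedule of cost $C$, we find a label cut of size at most $2\kappa C/m^2$. If $C\ge qm^2/2$, we take all $q$ labels.

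Otherwise, each processor receives at most $C/g<qK/2$ values, so fewer than $q^2K\le m/2$ edges are cut. Every grid thus has more than $m/2$ columns without a cut edge. Fix one such column in each grid $a$, and call its processor the *home* of $a$.

The grid of a terminal also has a row without a cut edge. All its uncut columns are therefore on its home, and they contain at least $m^2/2$ nodes. Since $C<qm^2/2$, the terminals do not all have the same home, so two consecutive terminals have different homes. Let $\mathcal L$ be the set of labels on edges of $G_0$ whose endpoints have different homes. Then $\mathcal L$ separates these two terminals, so it is a label cut of the input graph.

We now follow a path through the DAG. In each round $i\in\mathcal L$, take an edge $ab$ with label $i$ whose endpoints have different homes. Use the $q$ exchange transitions to alternate between the fixed columns of $a$ and $b$. In the other rounds, stay in the current column. Use the barrier transitions to reach the column needed next.

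This path contains at least $q|\mathcal L|$ cut edges, and the superstep strictly increases along each of them. Hence $C\ge Lq|\mathcal L|=m^2|\mathcal L|/\kappa$, as required.

Thus a $\rho$-approximation for scheduling gives a $12\rho$-approximation for label cut. Since $n$ is polynomial in $N$, we have $12\cdot2^{\log^{1-\delta}n}\le2^{\log^{1-\delta/2}N}$ for large $N$. ∎

### A.6 Proof of Theorem 4.3

The notation in this subsection is independent of Section 5. We use three known results.

- **Near-linear PCPs [20].** A 3SAT formula with $m$ clauses can be transformed in polynomial time into one with $m\cdot\mathrm{polylog}\,m$ clauses, in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a constant fraction of the new clauses.
- **Private protocols [22].** Every fixed Boolean function of the inputs of nine parties can be computed by a constant-size protocol that uses uniform random bits and is always correct. The distribution of the joint view of any four parties depends only on their own inputs and on the output.
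- **The graph $G_{\varphi,\ell}$ [19, Theorem 7].** Let $\varphi$ be a 3SAT formula on $N$ variables, each occurring $O(1)$ times. The vertices of $G_{\varphi,\ell}$ are the assignments to sets of $\ell$ variables. Two vertices are adjacent if they are consistent and together falsify no clause. Let $K=\binom N\ell$. Suppose every assignment violates a constant fraction of the clauses. Then there is a constant $\lambda>0$ such that, for $N^{3/4}/\lambda\le\ell\le N/2$, any $K$ vertices induce at most $2^{-\lambda\ell^4/N^3}\binom K2$ edges.

**A formula with predictable local behavior.** Apply the PCP to the input, obtaining $\varphi_0$. Represent each variable of $\varphi_0$ as the XOR of nine *shares*, one for each party. For each clause, take a separate *run* of the private protocol that evaluates the clause from the shares.

The variables of a new formula $\varphi$ are the shares, the random bits, and the wires of the parties' circuits in all runs. Its 3SAT clauses state that all gates are evaluated correctly and that all runs output $1$. Each of these clauses lies within one run.

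The formula $\varphi$ has $N\le m\cdot\mathrm{polylog}\,m$ variables, each occurring $O(1)$ times. If the XORs of the shares falsify a clause of $\varphi_0$, then a clause in the corresponding run is violated. So $\varphi$ also has a constant gap.

If $\varphi_0$ is satisfiable, fix a satisfying assignment. Choose its shares and all random bits uniformly. This gives a random satisfying assignment $\sigma$ of $\varphi$.

Call two variables of $\varphi$ *adjacent* if they occur in runs whose clauses in $\varphi_0$ share a variable. This includes the case of a single run, and it defines a graph of bounded degree. Call a set $S$ of variables *scattered* if every component that it induces has at most four variables.

For scattered $S$, we can compute the distribution of $\sigma|_S$ without knowing a satisfying assignment. Different components depend on disjoint sources of randomness, so they are independent. A single component is determined by the views of four parties. The shares of these parties are uniform and all outputs are $1$, so by privacy its distribution does not depend on the satisfying assignment. We can thus compute it by brute force from any assignment that satisfies the $O(1)$ clauses of $\varphi_0$ whose runs meet the component. If there is no such assignment, we report that the input is unsatisfiable.

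Otherwise, this procedure defines a distribution $p_S$, whether or not $\varphi_0$ is satisfiable. No assignment in its support falsifies a clause of $\varphi$, and all its positive probabilities are at least $2^{-O(N)}$.

**Many scattered pairs.** Let $\eta=\delta/5$, $\ell=\lceil N^{1-\eta}\rceil$ and $\gamma=\ell^4/N^3=\Theta(N^{1-4\eta})$. We claim that at least $2^{-o(\gamma)}K^2$ unordered pairs $\{S_1,S_2\}$ of distinct $\ell$-sets have a scattered union.

To see this, form two independent random sets, each containing every variable independently with probability $2\ell/N$. There are $O(N)$ connected sets of five variables. Each lies in the union with probability at most $(4\ell/N)^5$. By the Harris inequality, the union is scattered with probability at least $2^{-O(\ell^5/N^4)}=2^{-o(\gamma)}$.

One of the two sets has fewer than $\ell$ elements with probability at most $2e^{-\ell/4}$, which is negligible in comparison. Otherwise we pass to uniformly random subsets of size $\ell$, which preserves being scattered. Pairs with $S_1=S_2$ form a fraction $1/K\le2^{-\ell}$ of all pairs, which is also negligible. This proves the claim.

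**A covering problem.** Take such a pair, and an assignment $a$ in the support of $p_{S_1\cup S_2}$. Give weight $p_{S_1\cup S_2}(a)$ to the edge of $G_{\varphi,\ell}$ between $a|_{S_1}$ and $a|_{S_2}$. The total weight is at least $2^{-o(\gamma)}K^2$.

The weights fall into $O(N)$ ranges of the form $[p,2p)$. Let $E_1$ be the set of edges in the range of largest total weight, and set $P=\lceil(1+\ln|E_1|)/p\rceil$. Then $p|E_1|\ge2^{-o(\gamma)}K^2$ and $P=O(N/p)$, so
$$|E_1|/P\ \ge\ 2^{-o(\gamma)}K^2. \tag{11}$$
In particular, $P\le|E_1|$. There are two cases.

- *The input is satisfiable.* The $K$ vertices consistent with $\sigma$ contain a given edge of $E_1$ with probability equal to its weight, which is at least $p$. Since $|E_1|(1-p)^P<1$, there are $P$ vertex sets of size $K$ such that every edge of $E_1$ lies inside one of them.
- *The input is unsatisfiable.* By [19] and averaging, any $K'$ vertices induce at most $2^{-\lambda\gamma}\max(K,K')^2$ edges. By (11), every vertex set that induces at least $|E_1|/P$ edges has size at least $2^{\lambda\gamma/3}K$, for large $N$.

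**The DAG.** Set $g=3|E_1|$ and $L=0$. For each vertex incident to $E_1$, create a path of $g$ nodes. For each edge of $E_1$, create a sink that depends on the last nodes of the two corresponding paths. For part (b), these dependencies are direct edges. For part (a), each path reaches its sinks through a binary out-tree. The sinks and trees have at most $g$ nodes in total.

Suppose the input is unsatisfiable, and consider any schedule with replication. Some processor computes at least $|E_1|/P$ sinks. For each vertex incident to the corresponding edges, this processor either computes the whole path of the vertex, or receives a node of its path or tree. Either option costs at least $g$. So the schedule costs at least $2^{\lambda\gamma/3}Kg$.

Suppose the input is satisfiable. Give one of the $P$ vertex sets to each processor, and assign each sink to a processor whose set contains its edge.

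- For (a), each processor computes the paths and trees of its $K$ vertices, followed by its sinks. Hence $\mathrm{OPT}_{\rm rep}\le(K+1)g$.
- For (b), compute each path once, on a processor whose set contains the vertex. Spread its last node to the other such processors by repeated doubling, in $\lceil\log P\rceil$ supersteps, and then compute the sinks. In each superstep, a processor sends at most $K$ values and receives at most $K$ values. Hence $\mathrm{OPT}_0=O(NKg)$.

In both parts, the gap is $2^{\Omega(\gamma)}$. The DAG has size $n=2^{O(\ell\log N)}$ and is built in time $2^{O(\ell\log N)}$. Thus $\log^{1-\delta}n\le N^{1-5\eta}=o(\gamma)$, and an algorithm as in (a) or (b) would distinguish the two cases. It would decide 3SAT in time $O(2^{m^{1-\eta/2}})$, contradicting Almost-ETH. ∎
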